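# On the Cost of the Black Box in Constraint-Based Lambek Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörre and Manandhar showed that a Lambek calculus over a constraint logic needs that logic only as a black box for entailment. We ask how efficient a chart parser can be under this arrangement. The parser may deduce arbitrary items from the positive answers of the box, by Horn rules with at most two premises, and its rules may be tailored to the Lambek part of the sequent. We prove, without complexity assumptions, that on some underivable sequents with $n$ basic types every such parser builds $2^{\Omega(\sqrt{n\log n})}$ items in the associative calculus, and $2^{\Omega(n/\log^3 n)}$ items when permutation is added. The hard sequents have types of unbounded order. Both exponents are optimal up to polylogarithmic factors, whereas the two nonassociative calculi have polynomial charts.

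## 1 Background

In the calculi of Dörre and Manandhar [8], basic categories are formulae of a base logic such as feature logic. The two layers meet only at the axioms, where one category must entail another. The authors prove that this modular system is complete and that its associative version generates only context-free languages. They also suggest that it could serve a parser much as c-structure does in LFG, as a backbone to be precompiled and indexed.

One would like to turn this modularity into an efficient parser. Its rules would be worked out once from the slashes of the types, and it would fill its chart as entailments are confirmed. We determine, up to logarithmic factors in the exponent, how far this programme can go.

The known obstacles are conditional. Derivability is NP-complete for the calculus with permutation [10], for the Lambek calculus [15], and for its product-free fragment [20]. Tabulation succeeds for nonassociative calculi [5] and for types of bounded order [16] [11]. We know of no earlier unconditional superpolynomial bound that holds for every design of chart items. Lower bounds on proof length in substructural logics, such as [1], concern a different difficulty, since cut-free proofs here have linear length.

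Our tool is Razborov's approximation method [18], in the form given to it by Harnik and Raz [9] and by Cavalar, Kumar and Rossman [7] (see [21] [6] for recent developments). We add two things. The first is a version of the method which counts the items actually derived on one rejected input, so that it bounds running time as well as the number of rules. The second is an encoding into Lambek types compact enough to give nearly optimal exponents.

Section 2 defines chart systems and states the results. Section 3 proves the general bound, and Section 4 gives the encodings. Section 5 discusses the scope of the model. The upper bounds use standard methods and are proved in the appendix.

## 2 Charts over a black box

Consider *helps them*. Let the verb have type $b_1/b_2$ and the pronoun type $b_3$, and let the target category be $b_4$. Whichever feature terms the $b_i$ stand for, one rule does all the parsing:

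$$\mathit{goal}\ \leftarrow\ b_3\preceq b_2,\ \ b_1\preceq b_4 .$$

Longer sequents may have exponentially many candidate proofs, and a chart introduces intermediate items to share work among them. We shall place no restriction on what those items mean.

### 2.1 The calculi

We recall the systems of [8]. Formulae are built with $/$ and $\backslash$ from basic types, which carry a preorder $\preceq$. In $A/B$ and $B\backslash A$ we call $A$ the numerator and $B$ the denominator. Antecedents are nonempty terms built from formulae with $\odot$. The axioms are $b\Rightarrow b'$ for $b\preceq b'$. The rules are Cut, the two rules

$$\frac{V\Rightarrow B\qquad U[A]\Rightarrow C}{U[A/B\odot V]\Rightarrow C}\qquad\qquad\frac{U\odot B\Rightarrow A}{U\Rightarrow A/B}$$

and their mirror images for $\backslash$. This is $\mathsf{NL}_\preceq$. Making $\odot$ associative, commutative, or both gives $\mathsf L_\preceq$, $\mathsf{NLP}_\preceq$ and $\mathsf{LP}_\preceq$. Cut is eliminable [8]. Logarithms are to base 2.

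**Definition 1** *A* skeleton *is a sequent in which no basic type occurs twice. Its* size *is the number of its basic types. A* fact *is an expression $b\preceq b'$ over these types.*

A skeleton is what remains of a layered sequent when its base formulae are hidden. Every preorder on it can arise from feature logic: replace $b$ by the conjunction of the terms $f_c:a$ for all $c\succeq b$, using distinct features $f_c$. Conjunctions of propositional variables, as in [3], do equally well.

### 2.2 Chart systems

We follow the view of parsing as deduction [22].

**Definition 2** *A* chart system *consists of a finite set of items, one of which is the goal, and a set of rules. A rule has an item as its conclusion and at most two premises, each an item or a fact.*

*It is a chart system* for *a skeleton in a given calculus if, for every preorder, the goal follows from the true facts exactly when the skeleton is derivable. Its* size *is the number of rules. Its* work *is the largest number of items that follow from the facts of a preorder for which the skeleton is* not *derivable.*

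Longer rules can be split, with partial matches counted as items, as is usual in estimating the cost of deduction [13]. Rules may be cyclic, and top-down predictions may be items. Work is at most size. A parser that rejects by exhausting its agenda must build every derivable item, so the work bounds its worst-case running time from below under any agenda strategy.

**Theorem 3 (Lower bounds)** *For every sufficiently large $n$:*

*a) there is a skeleton of size at most $n$ for which every chart system in $\mathsf L_\preceq$ has work $2^{\Omega(\sqrt{n\log n})}$;*

*b) there is a skeleton of size at most $n$ for which every chart system in $\mathsf{LP}_\preceq$ has work $2^{\Omega(n/\log^3 n)}$.*

**Theorem 4 (Upper bounds)** *Every skeleton of size $n$ has chart systems of size $n^{O(1)}$ in $\mathsf{NL}_\preceq$ and $\mathsf{NLP}_\preceq$, of size $2^{O(\sqrt n\log n)}$ in $\mathsf L_\preceq$, and of size $2^{O(n)}$ in $\mathsf{LP}_\preceq$.*

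(Theorem 3 is proved in Section 4, and Theorem 4 in the appendix.)

There is a consequence for precompilation. In a *guarded* context-free grammar, each production carries a list of facts and may be used when all of them are true. The guards count towards the size of the grammar.

**Corollary 5** *There are $\mathsf L_\preceq$ grammars of size $O(n)$, with one type per word, and for each a single sentence, with the following property. Any guarded context-free grammar that agrees with the given grammar on that sentence under every preorder has size $2^{\Omega(\sqrt{n\log n})}$.*

PROOF. Take the skeleton of Theorem 3(a). Give each antecedent formula its own word, and use the succedent as sentence type. A guarded grammar of size $s$ yields a chart system of size $O(sn^3)$. Its items are nonterminals and dotted productions paired with spans of the sentence, and guards are checked one at a time. □

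## 3 A lower bound on work

In this section the facts of a chart system are the elements of an arbitrary finite set $E$. The system *accepts* $Y\subseteq E$ if the goal follows from $Y$, and *rejects* it otherwise. Let $W$ contain each element of $E$ independently with probability $p$.

### 3.1 Frequent items

We use the robust sunflower theorem of [2], with the bound of Rao [17] (see also [4] [7]).

**Theorem 6** *There is a constant $\kappa\ge1$ with the following property. Let $0<p,\varepsilon\le\frac12$ and $j\ge1$, and let $\mathcal S$ be a family of at least $(\kappa\log(j/\varepsilon)/p)^j$ subsets of $E$ of size $j$. Then some member of $\mathcal S$ has a proper subset $R$ such that $W\cup R$ contains a member of $\mathcal S$ with probability at least $1-\varepsilon$.*

**Lemma 7** *Let $N=|E|\ge3$, $M\le N$ and $1/N\le p\le\frac12$. Let $t\ge1$ be an integer with*

$$\gamma:=\frac{pM}{7\kappa t\log N}\ \ge\ 2 .$$

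*Let $X$ be a random subset of $E$ with $\Pr[S\subseteq X]\le M^{-|S|}$ whenever $|S|\le2t$. Suppose a chart system accepts $X$ with probability at least $\frac12$ and accepts $W$ with probability at most $p^{2t}/4$. Then it derives at least $(\gamma p^2)^t/4$ items from some rejected set.*

PROOF. Call an item *frequent* if, with probability at least $p^{2t}/2$, the set $W$ is rejected and the item follows from it. The goal is not frequent. If there are at least $\gamma^t/2$ frequent items, the lemma follows by averaging over $W$. So suppose there are fewer. As $\gamma\le N/2$, there are fewer than $N^t/4$.

Put $\varepsilon=N^{-6t}$. Give each fact $x$ the family $\mathcal A_x=\{\{x\}\}$. Give each frequent item $I$ a family $\mathcal A_I$, initially empty. Enlarge the latter families, one set at a time, until neither of the following operations adds anything.

1. Take a rule with frequent conclusion $I$ whose premises are facts or frequent items. Choose a set of size at most $t$ from the family of each premise, and add the union to $\mathcal A_I$.
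2. If $|R|\le2t$ and $W\cup R$ contains a current member of $\mathcal A_I$ with probability at least $1-\varepsilon$, add $R$ to $\mathcal A_I$.

*Rejected sets.* An application of operation 2 *errs* if $W$ contains $R$ but no earlier member of $\mathcal A_I$. This has probability at most $\varepsilon$. Each family has at most $(N+1)^{2t}\le N^{3t}$ members. Hence some application errs with probability at most

$$\tfrac14N^t\cdot N^{3t}\cdot N^{-6t}\le p^{2t}/4 .$$

Call $W$ *good* if it is rejected and no application errs. It fails to be good with probability at most $p^{2t}/2$. By induction on the construction, if a good $W$ contains a member of $\mathcal A_I$, then $I$ follows from $W$.

*Accepted sets.* For $1\le j\le2t$, a final family $\mathcal A_I$ has fewer than

$$(\kappa\log(j/\varepsilon)/p)^j\le(M/\gamma)^j$$

inclusion-minimal members of size $j$. Otherwise Theorem 6 and operation 2 would supply a proper subset of a minimal member. So the probability that $X$ contains a minimal member of size greater than $t$, from any family, is less than

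$$\frac{\gamma^t}{2}\sum_{j>t}\gamma^{-j}\le\frac12 .$$

Fix an accepted value of $X$ containing no such member.

We claim that every item $I$ derived from $X$ is frequent, and that $X$ contains a member of $\mathcal A_I$ of size at most $t$. Consider the last rule in a derivation of $I$. By induction, each premise has such a member inside $X$. Their union $S$ has size at most $2t$. With probability at least $p^{2t}-p^{2t}/2$, the set $W$ is good and contains $S$. In that event the premises follow from $W$, and so does $I$. Thus $I$ is frequent, and $S\in\mathcal A_I$ by operation 1. A minimal member contained in $S$ has size at most $t$, by the choice of $X$.

This proves the claim. Since $X$ is accepted, the goal is frequent, a contradiction. □

### 3.2 A code with few clauses

The random set $X$ will come from sparse sums of random words, an idea familiar from hashing [23].

**Lemma 8** *Let $1\le r\le k$ and $\ell\ge1$. There is a conjunction $\varphi$ of at most $16k\ell$ clauses, each with at most five literals, over the bits of $\ell$-bit words $y_1,\dots,y_k,z_1,\dots,z_r$, such that:*

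1. *each value of $z$ extends to exactly one assignment satisfying $\varphi$;*
2. *for uniformly random $z$, any $j\le r^2/(150k)$ of the resulting words $y_i$ are independent and uniform.*

PROOF. Let each of $v_1,\dots,v_k\in\mathbb F_2^r$ be the sum of four independently chosen random unit vectors. A given set of $j$ of the $v_i$ sums to zero only if its $4j$ unit vectors can be arranged in equal pairs. This has probability at most $(4j/r)^{2j}$. For $j\le r^2/(150k)$,

$$\binom kj(4j/r)^{2j}\le(16ejk/r^2)^j\le3^{-j}.$$

These bounds sum to less than 1, so for some choice every such set is linearly independent. Let $y_i$ be the bitwise sum modulo 2 of the words of $z$ selected by $v_i$. This gives (2). Each of the $k\ell$ bit equations has at most five variables and takes at most 16 clauses. □

From now on $M=2^\ell$ and $E=\{1,\dots,k\}\times\{0,1\}^\ell$. A *codeword* is a set $\{(i,y_i)\mid i\le k\}$ obtained from a satisfying assignment, and $X$ is the codeword of a uniformly random $z$. It meets the condition on $X$ in Lemma 7 when $2t\le r^2/(150k)$. Moreover,

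$$\Pr[W\text{ contains a codeword}]\le M^rp^k.\tag{1}$$

## 4 Encoding the code in a skeleton

Say that a preorder *depends simply* on $Y\subseteq E$ if each fact is always true, always false, or true exactly when one fixed element belongs to $Y$. A chart system for a skeleton then specialises to one over $E$ that derives the same items. We therefore need small skeletons that test whether $Y$ contains a codeword.

### 4.1 Tokens and schedules

Take a finite forest, whose nodes we call *tokens*, with a distinguished leaf $f$. Introduce distinct basic types $\hat x,\check x$ for the tokens $x$, and a type $\check\iota$ for a start symbol $\iota$.

Put $A_f=\hat f$. For $x\ne f$, let $A_x$ be either $\hat x/B_x$ or $B_x\backslash\hat x$. Here $B_x$ is obtained from $\check x$ by dividing, on one side or the other, by $A_y$ for each child $y$ of $x$. The skeleton of the forest has the formulae of the roots as its antecedent and $\check\iota$ as its succedent.

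A set of *moves* $x\to y$, where $x$ may also be $\iota$, determines a preorder whose only strict comparisons are the corresponding $\hat y\preceq\check x$. A *schedule* is a sequence of moves from $\iota$ to $f$ that uses every token exactly once, and each after its parent.

If $x\to y$ and $y\ne f$, a left rule and the axiom $\hat y\Rightarrow\check x$ give

$$\frac{\Delta\Rightarrow B_y}{(\hat y/B_y)\odot\Delta\Rightarrow\check x}\qquad\text{or}\qquad\frac{\Delta\Rightarrow B_y}{\Delta\odot(B_y\backslash\hat y)\Rightarrow\check x}.\tag{2}$$

For nonempty $\Delta$, the premise is interderivable with $\Delta'\Rightarrow\check y$, where $\Delta'$ adds the formulae of the children of $y$ at the appropriate ends. Read upwards, this step uses $y$ and releases its children.

**Lemma 9** *If the skeleton is derivable in $\mathsf{LP}_\preceq$, and in particular if it is derivable in $\mathsf L_\preceq$, then there is a schedule. If $f$ is a root, the converse holds for $\mathsf{LP}_\preceq$.*

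PROOF. Consider a sequent $U\Rightarrow b$, derivable in $\mathsf{LP}_\preceq$, in which every antecedent formula is basic or has a basic numerator. We claim that it is an axiom, or has a derivation ending in a left rule whose second premise is an axiom.

We use induction on a cut-free derivation. Its last rule is a left rule, with premises $V\Rightarrow B$ and $U'[b']\Rightarrow b$. Suppose the latter is not an axiom. By induction it follows by a left rule from an axiom and some $\Delta\Rightarrow B'$. The displayed $b'$ is not complex, so it lies in $\Delta$. Apply the original left rule inside $\Delta$ first and the other rule last. This proves the claim.

Hence step (2) can be applied upwards until an axiom is reached. At that point the antecedent is $A_f$ alone, so all other tokens have been used, in the order of a schedule.

Conversely, a schedule prescribes a sequence of steps (2). Sides do not matter in $\mathsf{LP}_\preceq$, and if $f$ is a root then $\Delta$ always contains $A_f$. □

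### 4.2 The associative calculus

Let $\xi_1,\xi_1',\dots,\xi_K,\xi_K'$ range over $D=\{0,\dots,m-1\}$. A *condition* specifies a set of permitted values for each variable, and is met if at least one variable takes a permitted value. Given conditions $C_0,\dots,C_{Q-1}$ and tables $Y_1,\dots,Y_K\subseteq D^2$, a *solution* is an assignment that meets all conditions and has $(\xi_i,\xi_i')\in Y_i$ for all $i$.

**Lemma 10** *For all $K,Q,m\ge1$ there is a skeleton with $O(K)$ formulae, each of size $O(Q+m)$, with the following property. For any conditions and tables there is a preorder under which it is derivable in $\mathsf L_\preceq$ exactly when a solution exists. For fixed conditions, the preorder depends simply on the set of table entries.*

As in the reductions of Pentus [15] and Savateev [20], conditions correspond to levels of nesting. The saving is that a single formula will store $\log m$ bits.

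Picture a row of columns between two walls, and a walker who uses up a token whenever he crosses a column or touches a wall. He stores a value in a column by crossing it extra times at the outset. Later the walls force him to turn back in mid-course, and he can carry on only at a column whose value meets the current condition.

PROOF. Put $T=Q+m$ and $P=4m+1$. There are $h=3K+1$ columns, numbered $1,\dots,h$ and named in order

$$F_1,\ S_1,\ S_1',\ F_2,\ \dots,\ F_K,\ S_K,\ S_K',\ F_{K+1}.$$

The $F_i$ are *fixed* and the others are *sliders*. Column $g$ is a chain of tokens $(g,u)$, each the parent of $(g,u+1)$. The number $u$ starts at $-P-1$. It ends at $4T+1+P$ in a fixed column and at $4T+1+P+4m$ in a slider. The first $P$ and the last $P$ tokens of each column are *outer*.

One further chain, the *wall*, has tokens $w_u$ for $-P-1\le u\le4T+2+P$. They come in numerical order, except that $w_{4t+1}$ and $w_{4t+2}$ are exchanged for each $0\le t<Q$. The last one is $f$. The *phase* of a token is its number modulo 4.

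The moves are as follows, wherever the tokens exist.

* **M1.** $(g,u)\to(g+1,v)$ for even $u$, and $(g,u)\to(g-1,v)$ for odd $u$, where $u\equiv v\pmod4$.
* **M2.** $(g,u)\to(g,u+1)$ for $u$ of phase 0 or 1.
* **M3.** $(1,u-1)\to w_u\to(1,u)$ for even $u$, and $(h,u-1)\to w_u\to(h,u)$ for odd $u$. Also $\iota\to w_{-P-1}$.
* **M4.** All moves between tokens of the same or adjacent columns, at least one of which is outer.
* **M5.** For $0\le t<Q$: $(F_i,4t+2)\to(S_i,4(t+s))$ if $C_t$ permits $s$ for $\xi_i$, and $(S_i',4(t+s)+2)\to(F_{i+1},4t)$ if $C_t$ permits $s$ for $\xi_i'$.
* **M6.** $(S_i,u)\to(S_i',v)$ for $u\ge4T$ of phase 2 and $v$ of phase 0.
* **M7.** $(S_i',4(T+s')+1)\to(S_i,4(T+s)+3)$ for $(s,s')\in Y_i$.
* **M8.** $(S_i,u)\to(F_i,4T+1)$ for $u$ of phase 3.

There is one exception: for $i\le K$, the moves of kinds M1 and M2 into $(F_i,4T+1)$ are removed. Only M7 depends on the tables, and it does so simply.

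**From a derivation to a solution.** Lemma 9 gives a schedule, which we analyse in four steps.

1. *The outer tokens.* Between consecutive wall tokens of different parity, the schedule travels between columns 1 and $h$, so it visits every column. There are $P$ such passes before $w_{-1}$ and $P$ after $w_{4T+2}$. Hence no outer token occurs between these two, and M4 is not used there. Likewise the last $P+1$ tokens of each column follow $w_{4T+1}$, so M8 is not used before $w_{4T+1}$.

2. *The values.* Between $w_{-1}$ and $w_{4T}$, a column token of phase 3 can be followed only by a phase 3 token of the column to its left or, in column 1, by a wall token of phase 0. So for $0\le t\le T$ the schedule goes from $w_{4t-1}$ to $w_{4t}$ straight through the columns in phase 3. No other column token of phase 3 occurs in this stretch, since it would lead in the same way to some $w_{4t}$ and so lie in one of these passes.

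   Therefore column $g$ uses the tokens numbered $4(t+s_g)-1$ in these passes, for an integer $s_g$ independent of $t$. These tokens are not outer. Hence $s_g=0$ for a fixed column, and $0\le s_g\le m$ for a slider. Assign the values of $S_i$ and $S_i'$ to $\xi_i$ and $\xi_i'$.

3. *The conditions.* Let $t<Q$. Between $w_{4t+2}$ and the next wall token $w_{4t+1}$, column $g$ can use only numbers from $4(t+s_g)$ to $4(t+s_g)+2$. These are below $4T$, which excludes M6. The stretch begins in phase 2. Without M5 it would stay in phase 2 and could reach only a wall token of phase 3. So M5 is used, and the numbers of its two tokens show that $C_t$ is met.

4. *The tables.* Between $w_{4T}$ and $w_{4T+2}$, every fixed column uses exactly its tokens $4T$ and $4T+1$. Let $s,s'$ be the values of $S_i,S_i'$. The token $(F_i,4T+1)$ must be entered by M8. Hence $S_i$ uses its next phase 3 token, numbered $4(T+s)+3$, in this stretch.

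   Column $S_i'$ uses no phase 3 token here, because one could be entered only from a phase 3 token of $F_{i+1}$. So $(S_i,4(T+s)+3)$ is entered by M7, and from the token $(S_i',4(T+s')+1)$. Thus $(s,s')\in Y_i$, and in particular $s,s'\in D$.

**From a solution to a derivation.** Let $s_g$ be the value of the variable of slider $g$, and let $s_g=0$ for a fixed column. We first give a schedule. Normally *pass $u$* leads from $w_u$ to $w_{u+1}$ by M1 and M3, using token $u+4s_g$ in column $g$. There are four modifications.

* In the first pass, each slider uses its first $4s_g+1$ tokens in succession, by M4.
* For $t<Q$, choose a slider whose value meets $C_t$. Let it and its fixed neighbour be the columns $g$ and $g+1$, in whichever order. After $w_{4t}$, cross columns $1,\dots,g$ in phase 0, turn by M2, and return in phase 1 to $w_{4t+2}$. Cross $1,\dots,g$ in phase 2, apply M5, and cross $g+1,\dots,h$ in phase 0 to $w_{4t+1}$. Cross $h,\dots,g+1$ in phase 1, turn by M2, and return in phase 2 to $w_{4t+3}$.
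* In pass $4T$, each $S_i$ uses three tokens, by M2, and is left by M6. In pass $4T+1$ it is entered by M7 and left by M8. In pass $4T+2$ it is entered by M4, uses three tokens, and is left by M1. From then on its $s_g$ is replaced by $s_g+1\le m$.
* In the last pass, each slider uses all its remaining tokens, by M4. Their number is odd and at most $P$.

Number the gaps beside and between the columns $0,\dots,h$. The schedule describes a walk that starts in gap 0. Even column tokens cross their column rightwards, and odd ones leftwards. Even wall tokens are used in gap 0, and odd ones in gap $h$. We choose the slashes accordingly. For a token $x$ with child $y$, the formula $A_x$ is:

| | even number | odd number |
|---|---|---|
| column token | $\hat x/(\check x/A_y)$ | $(A_y\backslash\check x)\backslash\hat x$ |
| wall token | $(\check x/A_y)\backslash\hat x$ | $\hat x/(A_y\backslash\check x)$ |

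The last token of each column has an even number and receives $\hat x/\check x$. The skeleton lists the roots in the order $1,\dots,h$, wall.

Now apply (2) upwards along the schedule. By the table, when the walk is in gap $g$, the antecedent lists the first unused tokens of the chains in the order

$$g+1,\ \dots,\ h,\ \text{wall},\ 1,\ \dots,\ g,$$

omitting exhausted chains. So the next token is always at the end from which its slash allows it to be used. The remainder $\Delta$ is never empty, since the wall lasts to the end and the columns last until the final pass. In the end only $A_f$ is left, and the last move is an axiom. □

**Proof of Theorem 3(a).** Let $k$ be a large power of two. Apply Lemma 8 with $\ell=2\log k$ and $r=k/16$, so that $M=k^2$ and $N=|E|=k^3$.

Split each of the $K=k+r$ words into two halves with $m=k$ values each. Every clause of $\varphi$ is a condition on these halves. By repeating clauses we may take $Q=32k\log k$. Given $Y\subseteq E$, let the table of $y_i$ be $\{a\mid(i,a)\in Y\}$, and let the tables of the $z_j$ be full. Lemma 10 gives a skeleton of size $\Theta(k^2\log k)$ which is derivable exactly when $Y$ contains a codeword.

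Take $p=k^{-1/4}$ and $t=\lfloor r^2/(300k)\rfloor=\lfloor k/76800\rfloor$. A chart system for the skeleton always accepts $X$. By (1) it accepts $W$ with probability at most $k^{-k/8}\le p^{2t}/4$. For large $k$,

$$\gamma p^2\ \ge\ \frac{k^{1/4}}{21\kappa\log k}\ \ge\ k^{1/5}.$$

By Lemma 7 the work is at least $k^{t/5}/4=2^{\Omega(k\log k)}$. Choose the largest $k$ for which the skeleton has size at most $n$. Then $k\log k=\Theta(\sqrt{n\log n})$. □

### 4.3 The calculus with permutation

With permutation, any released token can be reached in one move, so the walker need not cross every column for every clause.

**Lemma 11** *Let $\varphi$ be as in Lemma 8, and let $d\ge1$. There is a skeleton of size $O((dM+k)\ell)$, with a preorder depending simply on $Y\subseteq E$, such that in $\mathsf{LP}_\preceq$:*

1. *if the skeleton is derivable, then $Y$ contains a codeword;*
2. *if $Y$ contains a codeword in which no word occurs more than $d$ times, then the skeleton is derivable.*

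PROOF. The forest consists of the following.

* The token $f$ is an isolated root.
* Each literal over the variables of $\varphi$ is a root, with one *clause token* as a child for each clause containing it.
* Each $a\in\{0,1\}^\ell$ has $d$ *word tokens*, which are roots. Each has $\ell$ *bit tokens* as children, one for each position of $a$.
* There is a chain $c_0,c_1,\dots$, the *clock*.

We allow $\iota\to c_0$ and the move from the last clock token to $f$. A bit token for position $j$ of $a$ may move to the literal saying that bit $j$ of $y_i$ equals $a_j$, for any $i$. All other moves involve the clock. For each *step* $\nu$ we specify the entries $c_{\nu-1}\to x$ and the exits $x\to c_\nu$. The steps are, in order:

1. For each $i\le k$, a step whose entries are the word tokens for those $a$ with $(i,a)\in Y$, and whose exits are all word tokens. It is followed by $\ell$ further steps. The $j$-th has all bit tokens for position $j$ as entries, and the two literals for bit $j$ of $y_i$ as exits.
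2. For each bit of $z$, a step with its two literals as entries and exits.
3. For each clause, a step with its clause tokens as entries and exits.
4. For each token $x\ne f$ outside the clock, parents first, a step with $x$ as entry and exit. Here the direct move $c_{\nu-1}\to c_\nu$ is also allowed.

The number of tokens is as stated. By Lemma 9, derivability is equivalent to the existence of a schedule.

Consider a schedule. By induction on $i$, every bit token released before block $i$ of stage 1 has been used before that block. The block releases the $\ell$ bit tokens of a word $a$ with $(i,a)\in Y$. Its next $\ell$ steps must use precisely these, each followed by one literal, and these literals say that $y_i=a$. After stage 2, exactly one literal of each variable has been used. Stage 3 is possible only if they satisfy every clause. This proves (1).

For (2), follow the satisfying assignment through stages 1–3. There are enough word tokens by hypothesis. Stage 4 uses whatever is left. □

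**Proof of Theorem 3(b).** For large $\ell$, take

$$r=M,\qquad k=2M\ell,\qquad d=12\ell,\qquad p=\tfrac12,\qquad t=\lfloor M/(600\kappa\ell)\rfloor .$$

Then $d\le2t\le r^2/(150k)$. So some word occurs at least $d$ times in $X$ with probability at most

$$M\binom kdM^{-d}\le M(e/6)^{12\ell}\le\tfrac12 .$$

Hence a chart system for the skeleton of Lemma 11 accepts $X$ with probability at least $\frac12$. By inequality (1), it accepts $W$ with probability at most $2^{-M\ell}\le p^{2t}/4$. Since $N\le M^3$, we have $\gamma\ge600/42>8$. Lemma 7 gives work at least $2^t/4$.

The skeleton has size $\Theta(M\ell^2)$. For the largest $\ell$ making this at most $n$, we have $t=\Omega(n/\log^3n)$. □

## 5 Discussion

Chart systems draw no conclusions from failed entailment checks. A failure merely keeps a rule from firing. Some restriction of this kind is needed for an unconditional result with present methods. If negated facts were allowed as premises, chart systems would simulate arbitrary Boolean circuits, and a superpolynomial bound would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Our bounds therefore do not cover parsers that reason from failures, or that inspect the base formulae before choosing their rules.

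The bounds concern growing grammars. For a fixed $\mathsf L_\preceq$ grammar and a fixed preorder, context-freeness [8] still gives polynomial parsing. The hard skeletons for $\mathsf L_\preceq$ have order $\Theta(k\log k)$ and require work $2^{\Omega(k\log k)}$. Thus chart systems cannot avoid an exponential dependence on the order, such as appears in the running times of [16] [11].

The difficulty does not come from the base logic. Our preorders contain no chain of three distinct types, and they are realised by flat conjunctions of feature values. In the skeletons for $\mathsf L_\preceq$, every hypothesis takes at most one argument.

We have not closed the gaps between Theorems 3 and 4. In the exponent they are a factor of $\sqrt{\log n}$ for $\mathsf L_\preceq$ and $\log^3n$ for $\mathsf{LP}_\preceq$.

## 6 Conclusion

The four calculi of Dörre and Manandhar share one interface to the base logic, but they differ sharply in the cost of using it. For chart parsers driven by positive entailment answers, the worst-case work is polynomial without associativity, $2^{n^{1/2+o(1)}}$ with associativity, and $2^{n^{1-o(1)}}$ with associativity and permutation. No choice of items or agenda strategy improves the last two rates.

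## Appendix

### Proof of Theorem 4

**Associativity with permutation.** In a cut-free derivation of a skeleton, each antecedent is a set of distinct subformulae, and each succedent is a subformula. Take all such sequents as items, and take the axioms and the instances of the slash rules as chart rules. There are $2^{O(n)}$ of them.

**The nonassociative calculi.** This case is essentially due to Buszkowski [5]. Call a sequent *short* if it has the form $A\Rightarrow C$ or $A\odot B\Rightarrow C$, over subformulae of the skeleton. Let $\mathcal S$ be generated from the axioms and the short sequents

$$A\Rightarrow A,\qquad A/B\odot B\Rightarrow A,\qquad B\odot B\backslash A\Rightarrow A$$

by those instances of Cut and of the right rules that involve only short sequents.

A formula $A$ *reduces to* $C$ if $A\Rightarrow C$ is in $\mathcal S$. A term $V_1\odot V_2$ reduces to $C$ if each $V_i$ reduces to some $A_i$ with $A_1\odot A_2\Rightarrow C$ in $\mathcal S$.

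Reduction is closed under Cut, by induction on the context, and hence under the left rules. If $U\odot B$ reduces to $A$, then $U$ reduces to some $D$ with $D\odot B\Rightarrow A$ in $\mathcal S$. This gives closure under the right rule for a subformula $A/B$, and the other slash is symmetric. So the skeleton is derivable exactly when its antecedent reduces to its succedent. The short sequents and the pairs of a subterm and a subformula give a chart system of polynomial size.

**The associative calculus.** We give a locally checkable certificate, using string positions as in labelled deduction [14], and then apply planar separators.

Call the antecedent formulae *inputs* and the succedent an *output*. Numerators inherit this status and denominators reverse it. The *hypotheses* are the antecedent formulae and the denominators of outputs. For integer intervals, $II'$ denotes their union, and is defined only if $I'$ begins immediately after $I$ ends.

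A *certificate* links the basic inputs $b$ bijectively to the basic outputs $b'$, with $b\preceq b'$ for each link. It also gives each subformula $C$ two nonempty intervals $I_C,J_C\subseteq[-n,2n]$, subject to these conditions.

* Linked types have the same intervals.
* The intervals of a hypothesis are single points, and the $j$-th antecedent formula has $I=\{j\}$.
* If $C=A/B$ then $I_A=I_CI_B$. If $C=B\backslash A$ then $I_A=I_BI_C$.
* In either case, $J_A=J_CJ_B$ if $C$ is an input, and $J_B\subseteq J_A=J_C$ if $C$ is an output.

The links define a *deduction graph* on the subformulae. The numerator of a complex input has that input and its denominator as children. A complex output has its numerator as child. A basic output has its linked input as child. The leaves are the hypotheses, and every node except the succedent has exactly one parent.

*A certificate gives a derivation.* From parent to child, $J$ never grows, and it shrinks when the parent is an input. A cycle would therefore consist of outputs, each a proper subformula of its parent, which is impossible. So the deduction graph is a tree, and $J_C$ is the disjoint union of the points of the leaves below $C$. It follows that the denominator of a complex output $C$ lies below $C$. We say that it is discharged at $C$.

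By induction from the leaves, the hypotheses still open at $C$ have distinct $I$-points which fill $I_C$, and in that order they derive $C$. The three inductive steps are application, a right rule, and Cut with an axiom. At the root we obtain the skeleton.

*A derivation gives a certificate.* Take the links from the axioms of a cut-free derivation. By induction on it, the deduction graph is a natural deduction tree with a nonempty sequence of open hypotheses at each node. (A left rule replaces a hypothesis by an application.) Number these sequences consecutively, working down from the root, to obtain $I$. Number the leaves depth first, functor before argument, to obtain $J$.

These links do not cross [19]. That is, the graph consisting of the formula trees, a path through their roots in order, and the links is planar. It has at most $2n$ vertices and degree at most 4. By the separator theorem [12], any subgraph with $v\ge2$ vertices splits into two parts, each of size at most a fixed fraction of $v$, with $O(\sqrt v)$ edges between them. Split recursively down to single vertices. Summing a geometric series, at most $q=O(\sqrt n)$ edges leave any part.

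*The chart system.* Let a formula-tree edge carry the intervals of its smaller formula, and let a link carry the common intervals of its ends. An item records a set $Z$ of subformulae, a set of proposed links leaving $Z$, and the intervals on all tree edges and links leaving $Z$. At most $q$ edges may leave in all.

A one-vertex item is derived if the conditions at that vertex can be met. For a basic type, this requires exactly one link, whose fact is the premise of the rule. Two items on disjoint sets yield the item for their union if they record the same labelled edges between those sets. The goal is the item for the whole vertex set.

A derivation of the goal assembles a certificate. Conversely, the recursive splitting turns a certificate with noncrossing links into a derivation of the goal. The formula trees and the path form a fixed connected graph, so $Z$ is determined up to complement by the edges of that graph which leave it. Hence there are $n^{O(q)}=2^{O(\sqrt n\log n)}$ items and rules. □
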